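\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{times}

\DeclareMathOperator*{\Exp}{\mathbf{E}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Leak}{Leak}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Optimal Leading Constant \\ in the \\ Minimax Error of Differentially Private Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We determine the leading constant of the minimax expected error of selecting the
best of $d$ items under approximate, R\'enyi, concentrated and Gaussian
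differential privacy. The usual exponential mechanism does not attain it. The
exponential mechanism with a uniformly random inverse temperature does, under
all of these definitions. For selecting the best $k$ items under
$\rho$-concentrated privacy, we prove non-asymptotic upper and lower bounds that
both have leading term $k^{3/2} \ln(d/k) / \sqrt{24 \rho}$.
\end{abstract}

\section{Introduction}

Let $x = (x_1, x_2, \dots, x_d)$ be the scores of $d$ items, to which each person
in a data set contributes a vector in $[0,1]^d$. For example, $x_i$ can be the
number of training examples that the $i$-th hypothesis classifies correctly. Two
score vectors are \emph{neighbors} if their difference lies in $[0,1]^d$ or in
$[-1,0]^d$. A \emph{selection mechanism} $M$ maps $x$ to a distribution $M(x)$
over the items. It is private if neighbors are mapped to similar distributions,
and its error is
$$
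\Err(M) = \sup_{x} \ \Exp_{I \sim M(x)} \left[ \max_{1 \le i \le d} x_i - x_I \right] \; .
$$
The standard choice is the exponential mechanism of~\citet{McSherryT07} with
inverse temperature $\eta$,
$$
P_\eta(x)_i = \frac{e^{\eta x_i}}{\sum_{j=1}^d e^{\eta x_j}} \; .
$$
Its error satisfies (see Appendix~\ref{section:fixed})
\begin{equation}
\label{equation:fixed-error}
\Err(P_\eta) \le \frac{\ln d}{\eta} \qquad \text{and} \qquad \lim_{d \to \infty} \frac{\Err(P_\eta)}{\ln d} = \frac{1}{\eta} \; .
\end{equation}

Under pure differential privacy, a packing argument shows that this constant is
the best possible; permute-and-flip~\citep{McKennaS20} improves the worst-case
error only in lower order terms. Less is known under the relaxed definitions that
are used to account for composition. \citet{BafnaU17} and \citet{SteinkeU17}
proved lower bounds of the right order under approximate privacy.
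\citet{DurfeeR19}, \citet{DongDR20} and \citet{CesarR21} gained constant factors
by a tighter privacy analysis of $P_\eta$ itself. Recent work studies what can be
achieved with restricted access to the data~\citep{LeemanM25, AsiFNNTZ26}. To our
knowledge, it has remained open what the optimal constant is, and whether the
exponential mechanism attains it.

We answer both questions. In Section~\ref{section:random}, we consider the
mechanism $M_H$ that draws $\eta$ uniformly from $[0,H]$ and runs $P_\eta$. It has
the same error bound $\frac{\ln d}{H}$ as $P_H$, but it pays only the average
privacy cost of the inverse temperatures below $H$. In
Section~\ref{section:lipschitz}, we give a short proof that it is asymptotically
optimal among Lipschitz mechanisms. In Section~\ref{section:private}, we prove our
main result: as $d \to \infty$, no mechanism with the same error is more private
than $M_H$, in the sense of approximate, R\'enyi, concentrated or Gaussian privacy.
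For example, for any fixed $\varepsilon \ge 0$ and $\delta \in (0,1)$,
\begin{equation}
\label{equation:approximate}
\lim_{d \to \infty} \ \inf_{\text{$(\varepsilon,\delta)$-private $M$}} \frac{\Err(M)}{\ln d} = \frac{1}{H} \; ,
\qquad \text{where $H > \varepsilon$ solves} \qquad
\frac{1}{H} \int_\varepsilon^H \frac{(e^{\eta/2} - e^{\varepsilon/2})^2}{e^\eta - 1} \, d\eta = \delta \; .
\end{equation}
The gain is specific to the expected error. For error bounds that must hold with
probability close to one, we show that a fixed temperature is asymptotically
optimal.

In Section~\ref{section:top-k}, we select $k$ items under $\rho$-concentrated
privacy. We prove non-asymptotic bounds which show that the minimax error is
\begin{equation}
\label{equation:top-k}
(1 + o(1)) \, \frac{k^{3/2} \ln(d/k)}{\sqrt{24 \rho}} \qquad \text{as $k \to \infty$, $d/k \to \infty$ and $\rho/k \to 0$} \; .
\end{equation}
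The standard method, $k$ rounds of the exponential mechanism, has $8$ in place of
$24$. It thus needs three times the optimal privacy budget.

All our privacy lower bounds hold already for counts. If neighbors are defined by
$\|x - x'\|_\infty \le 1$, the leading constants double (see
Appendix~\ref{section:neighbors}).

\section{Random Temperature}
\label{section:random}

The worst input for $P_\eta$ depends on $\eta$, and no input is bad for many values
of $\eta$ at once. The next lemma makes this precise. Its proof uses the
thermodynamic integration identity; see~\citet{GelmanM98}.

\begin{lemma}[Integrated Error]
\label{lemma:integral}
Let $x \in \R^d$ and let $t$ be its $r$-th largest coordinate. Then,
$$
\int_0^\infty \sum_{i=1}^d P_\eta(x)_i \, (t - x_i)_+ \, d\eta \le \ln \frac{d}{r} \; .
$$
\end{lemma}
\begin{proof}
Let $g_i = (t - x_i)_+$ and $F(\eta) = \sum_j e^{-\eta g_j}$. Since
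$x_j - t \ge -g_j$ for every $j$, each $i$ with $g_i > 0$ satisfies
$P_\eta(x)_i \le e^{-\eta g_i} / F(\eta)$. Hence, the integrand is at most
$-\frac{d}{d\eta} \ln F(\eta)$. Finally, $F(0) = d$ and $F(\eta) \ge r$ for all $\eta$.
\end{proof}

We measure privacy by divergences. For a convex $\phi$ with $\phi(1) = 0$, let
$$
D_\phi(P \| Q) = \sum_i Q_i \, \phi\left( \frac{P_i}{Q_i} \right) \qquad \text{and} \qquad
\Leak_\phi(M) = \sup_{\text{neighbors $x, x'$}} D_\phi(M(x') \| M(x)) \; ,
$$
where a term with $Q_i = 0$ equals $P_i \lim_{t \to \infty} \phi(t)/t$. The
divergence is jointly convex and lower semicontinuous. Throughout the paper,
$\phi$ is one of
\begin{equation}
\label{equation:generators}
(t - e^\varepsilon)_+ \quad (\varepsilon \ge 0) \; , \qquad \qquad t^\alpha - 1 \quad (\alpha > 1) \; , \qquad \qquad t \ln t \; .
\end{equation}
A \emph{privacy requirement} is any collection of constraints
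$\Leak_\phi(M) \le b_\phi$. The usual definitions have this form:
\begin{itemize}
\item $(\varepsilon,\delta)$-differential privacy~\citep{DworkKMMN06} is the constraint with $\phi(t) = (t - e^\varepsilon)_+$ and $b_\phi = \delta$.
\item $\mu$-Gaussian privacy~\citep{DongRS22} imposes this for all $\varepsilon \ge 0$, with $\delta = \Phi(\frac{\mu}{2} - \frac{\varepsilon}{\mu}) - e^\varepsilon \Phi(-\frac{\mu}{2} - \frac{\varepsilon}{\mu})$, where $\Phi$ is the distribution function of $N(0,1)$.
\item $(\alpha,\kappa)$-R\'enyi privacy~\citep{Mironov17} is the constraint with $\phi(t) = t^\alpha - 1$ and $b_\phi = e^{(\alpha-1)\kappa} - 1$.
\item $\rho$-concentrated privacy, or $\rho$-zCDP~\citep{BunS16}, imposes this for all $\alpha > 1$, with $\kappa = \alpha \rho$. Letting $\alpha \to 1$ shows that the Kullback-Leibler divergence is then at most $\rho$.
\end{itemize}

The privacy of $P_\eta$ is governed by a pair of coins. For $\eta > 0$ and $0 \le a \le \eta$, define
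\begin{equation}
\label{equation:coins}
p(\eta,a) = \frac{1 - e^{-a}}{1 - e^{-\eta}} \qquad \text{and} \qquad q(\eta,a) = \frac{e^a - 1}{e^\eta - 1} \; .
\end{equation}
Note that $p = e^{\eta - a} q$ and $1 - p = e^{-a}(1 - q)$. Let $c_\phi(0) = 0$ and
$$
c_\phi(\eta) = \max_{0 \le a \le \eta} D_\phi \big( \Ber(p(\eta,a)) \, \| \, \Ber(q(\eta,a)) \big) \; ,
\qquad \qquad
\bar c_\phi(H) = \frac{1}{H} \int_0^H c_\phi(\eta) \, d\eta \; .
$$
The following lemma is the bounded range analysis of~\citet{DurfeeR19}
and~\citet{DongDR20}; see also~\citet{HarrisonM25} for R\'enyi divergences. We
include the proof because we need the maximizers.

\begin{lemma}[Bounded Range]
\label{lemma:range}
The function $c_\phi$ is continuous and non-decreasing, and
$\Leak_\phi(P_\eta) \le c_\phi(\eta)$. The maximum defining $c_\phi(\eta)$ is
attained at a point $a_\phi(\eta) \in [0,\eta)$ that depends continuously on $\eta > 0$.
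\end{lemma}
\begin{proof}
Let $P, Q$ be any two distributions such that the numbers $\ln(P_i/Q_i)$ lie in an
interval of length $\eta$. The ratios $P_i/Q_i$ have mean $1$ under $Q$, so they lie
in $[e^{-a}, e^{\eta - a}]$ for some $a \in [0,\eta]$. Bounding $\phi$ by its chord
over this interval gives
$$
D_\phi(P \| Q) \le q(\eta,a) \, \phi(e^{\eta - a}) + (1 - q(\eta,a)) \, \phi(e^{-a}) \le c_\phi(\eta) \; .
$$
This applies to the outputs of $P_\eta$ on neighbors. It also applies to the coins
with any smaller $\eta$, so $c_\phi$ is non-decreasing. Continuity follows by
writing $a = \theta \eta$ and maximizing over $\theta \in [0,1]$.

For the three functions in~\eqref{equation:generators}, the divergence between the coins equals
$$
\frac{(e^a - 1)(e^{\eta - a} - e^\varepsilon)_+}{e^\eta - 1} \; , \qquad \quad
e^{-\alpha a} \big( 1 + R(e^a - 1) \big) - 1 \; , \qquad \quad
\eta \, \frac{1 - e^{-a}}{1 - e^{-\eta}} - a \; ,
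$$
where $R = \frac{e^{\alpha \eta} - 1}{e^\eta - 1}$. Differentiation gives the respective maximizers
$$
\frac{(\eta - \varepsilon)_+}{2} \; , \qquad \qquad \ln \frac{\alpha (R-1)}{(\alpha - 1) R} \; , \qquad \qquad \ln \frac{\eta}{1 - e^{-\eta}} \; .
$$
The last two lie in $(0,\eta)$, since the divergence vanishes at $a = 0$ and
$a = \eta$ and is positive in between.
\end{proof}

In particular, $\phi(t) = (t - e^\varepsilon)_+$ gives
$c_\phi(\eta) = (e^{\eta/2} - e^{\varepsilon/2})_+^2 / (e^\eta - 1)$. We now define
$$
M_H(x) = \frac{1}{H} \int_0^H P_\eta(x) \, d\eta \; .
$$
Sampling from $M_H$ takes one uniform draw more than sampling from $P_\eta$. A
random noise scale was used before for the Laplace mechanism by~\citet{MohammadyXHZWPD20}.

\begin{theorem}[Upper Bound for Random Temperature]
\label{theorem:upper}
For any $d \ge 1$, any $H > 0$ and any $\phi$,
$$
\Err(M_H) \le \frac{\ln d}{H} \qquad \text{and} \qquad \Leak_\phi(M_H) \le \bar c_\phi(H) \; .
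$$
\end{theorem}
\begin{proof}
The first bound is Lemma~\ref{lemma:integral} with $r = 1$. The second follows from
Lemma~\ref{lemma:range} and joint convexity of $D_\phi$.
\end{proof}

\section{Lipschitz Selection}
\label{section:lipschitz}

We begin the lower bounds with the simplest notion of stability. A mechanism on
$\R^d$ is \emph{$L$-Lipschitz} if $\|M(x) - M(x')\|_1 \le L \|x - x'\|_\infty$ for
all $x, x'$. Trade-offs between error and Lipschitz constants were studied, up to
constant factors, by~\citet{EpastoMMZ20}. The Lipschitz constant of $P_\eta$ is
$\eta$, so a fixed temperature gives error $(1 + o(1)) \frac{\ln d}{L}$. The optimum
is half of that.

Let $m_d$ be the expected maximum of $d$ independent $N(0,1)$ variables.
\citet[Theorem 3]{OrabonaP15} show that, for $d \ge 2$,
$$
m_d \ge \left(1 - e^{-\sqrt{\ln d}/6.35} \right) \left( \sqrt{2 \ln d - 2 \ln \ln d} + \sqrt{2/\pi} \right) - \sqrt{2/\pi} \; .
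$$
Thus $m_d^2 \ge (2 - o(1)) \ln d$, and the two bounds below have the same leading term.

\begin{theorem}[Minimax Error of Lipschitz Selection]
\label{theorem:lipschitz}
For any $d \ge 2$ and $L > 0$,
$$
\frac{m_d^2}{4L} \le \inf_{\text{$L$-Lipschitz $M$}} \Err(M) \le \frac{\ln d}{2L} \; .
$$
\end{theorem}
\begin{proof}
The derivative of $P_\eta$ in direction $v$ has $\ell_1$ norm
$\eta \Exp |v_I - \Exp v_I| \le \eta \|v\|_\infty$, where $I \sim P_\eta(x)$. Hence
$M_{2L}$ is $L$-Lipschitz, and Theorem~\ref{theorem:upper} gives the upper bound.

Let $M$ be $L$-Lipschitz. Its Jacobian $\nabla M$ exists almost everywhere. For $v$
uniform on $\{-1,+1\}^d$, we have
$\tr \nabla M = \Exp [v^\top (\nabla M) v] \le \Exp \|(\nabla M) v\|_1 \le L$. Let
$X \sim N(0, \sigma^2 I_d)$. By Gaussian integration by parts,
$$
\Err(M) \ge \Exp \left[ \max_{1 \le i \le d} X_i \right] - \Exp \langle M(X), X \rangle
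= \sigma m_d - \sigma^2 \Exp [\tr \nabla M(X)] \ge \sigma m_d - \sigma^2 L \; .
$$
The choice $\sigma = m_d / (2L)$ gives the lower bound.
\end{proof}

Integration by parts against a product distribution is also the basis of the
fingerprinting argument of~\citet{SteinkeU17}. The bound is sharp here for the
following reason. The Gaussian log-density has a slope that is linear in the
score, and the Lipschitz constant of $P_\eta$ is linear in $\eta$. For a general
divergence, we will use a distribution for which $c_\phi$ of the slope is linear in
the score.

\section{Private Selection}
\label{section:private}

The main step is the next lemma. Suppose that the number of items with score $j$
drops by a factor $e^{h}$ when $j$ grows by one, where $h$ varies slowly with $j$.
Then any mechanism pays $c_\phi(h)$ for selecting an item at that level, exactly as
the exponential mechanism does.

\begin{lemma}[Cost of a Slope]
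\label{lemma:slope}
Fix $\phi$, a number $\zeta \in (0,1)$ and a continuous function
$h:[0,1] \to (0,\infty)$. Let $\bar h = \int_0^1 h(z) \, dz$ and
$n = \lfloor (1 - \zeta) (\ln d) / \bar h \rfloor$. For all large enough $d$, there is a
random vector $X \in \N^d$ such that $\Pr[\max_i X_i \ge n] \ge 1 - \zeta$ and every
mechanism $M$ satisfies
$$
\Leak_\phi(M) \ge \Exp \big[ c_\phi(h(Z)) \, \one\{Z \ge \zeta\} \big] - \zeta \; ,
\qquad \text{where $I \sim M(X)$ and $Z = \min\{X_I / n, 1\}$} \; .
$$
\end{lemma}
\begin{proof}
Let $a(z) = \min\{1, z/\zeta\} \cdot a_\phi(h(z))$. By Lemma~\ref{lemma:range}, $a$ is
continuous, $a(0) = 0$ and $0 \le a(z) < h(z)$. Let $p(z)$ and $q(z)$ be given
by~\eqref{equation:coins} at $(h(z), a(z))$, and let
$\gamma(z) = D_\phi(\Ber(p(z)) \| \Ber(q(z)))$. Then,
\begin{equation}
\label{equation:gamma}
\gamma(z) \ge c_\phi(h(z)) \, \one\{z \ge \zeta\} \; .
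\end{equation}

We first write $\gamma$ in dual form. For $v \in \{0,1\}$, there are continuous
functions $A(\cdot,v)$ and $B(\cdot,v)$ such that
\begin{gather}
A(z,v) \, t - B(z,v) \le \phi(t) \qquad \text{for all $t \ge 0$} \; , \label{equation:tangent} \\
\gamma(z) = \Exp_{v \sim \Ber(p(z))} [A(z,v)] - \Exp_{v \sim \Ber(q(z))} [B(z,v)] \; . \label{equation:dual}
\end{gather}
If $\phi$ is $t^\alpha - 1$ or $t \ln t$, take the tangent to $\phi$ at the likelihood
ratio $e^{v h(z) - a(z)}$. If $\phi(t) = (t - e^\varepsilon)_+$, take $A(z,v) = v$ and
$B(z,v) = e^\varepsilon v$. In this case~\eqref{equation:dual} holds because either
$h(z) - a(z) \ge \varepsilon$ or $p(z) = q(z) = 0$. Denote the first expectation
in~\eqref{equation:dual} by $G(z)$, and fix a positive integer
$J \ge 4 \|G\|_\infty / \zeta$. We extend all functions of $z$ to $z > 1$ by their
values at $1$, so they are bounded and uniformly continuous. Below, $o(1)$ refers to
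$d \to \infty$ and is uniform in $M$, in $j \in \N$ and in $\tau \in \{0,1,\dots,J\}$.

Next, we construct a random path $X^0, X^1, \dots, X^J$ of neighbors. Write
$h_j = h(j/n)$ and $a_j = a(j/n)$, and define thresholds and their spacings by
$$
b_j^\tau = \sum_{l=0}^{j-1} h_l - \tau a_j \qquad \text{and} \qquad
w_j^\tau = b_{j+1}^\tau - b_j^\tau = h_j - \tau (a_{j+1} - a_j) = h_j + o(1) \; .
$$
Note that $b_0^\tau = 0$. For $\tau < J$, we have
$b_{j+1}^{\tau+1} - b_j^\tau = h_j - a_j + o(1)$, and $h - a$ is bounded away from zero.
Therefore, for large $d$,
\begin{equation}
\label{equation:interlacing}
b_j^{\tau+1} \le b_j^\tau < b_{j+1}^{\tau+1} \le b_{j+1}^\tau \; .
\end{equation}
Let $E_1, E_2, \dots, E_d$ be independent exponential variables with mean $1$, and set
$X_i^\tau = j$ if $E_i \in [b_j^\tau, b_{j+1}^\tau)$. By~\eqref{equation:interlacing},
the vector $V^\tau = X^{\tau+1} - X^\tau$ lies in $\{0,1\}^d$. Item $i$ moves up to
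level $j$ exactly when $E_i \in [b_j^{\tau+1}, b_j^\tau)$. Hence,
\begin{align}
\Pr \left[ V_i^\tau = 1 ~\middle|~ X_i^\tau = j \right] & = \frac{\exp(a_{j+1}) - 1}{\exp(w_j^\tau) - 1} = q(j/n) + o(1) \; , \label{equation:forward} \\
\Pr \left[ V_i^\tau = 1 ~\middle|~ X_i^{\tau+1} = j \right] & = \frac{1 - \exp(-a_j)}{1 - \exp(-w_j^{\tau+1})} = p(j/n) + o(1) \; . \label{equation:backward}
\end{align}
The items are independent, so these probabilities do not change if we condition on
the whole vector $X^\tau$ or $X^{\tau+1}$, respectively.

Since $X^\tau$ and $X^{\tau+1}$ are neighbors, \eqref{equation:tangent} implies that,
for every realization,
$$
\Leak_\phi(M) \ge \sum_{i=1}^d M(X^{\tau+1})_i \, A \left( \frac{X_i^\tau}{n}, V_i^\tau \right)
- \sum_{i=1}^d M(X^\tau)_i \, B \left( \frac{X_i^\tau}{n}, V_i^\tau \right) \; .
$$
In the first sum, we replace $X_i^\tau / n$ by $X_i^{\tau+1} / n$. This changes the sum by
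$o(1)$, since the weights add up to one. We then take expectations, conditioning on
$X^{\tau+1}$ in the first sum and on $X^\tau$ in the second. Let
$I_\tau \sim M(X^\tau)$ and $Z_\tau = \min\{X^\tau_{I_\tau} / n, 1\}$.
By~\eqref{equation:dual}, \eqref{equation:forward} and~\eqref{equation:backward},
$$
\Leak_\phi(M) \ge \Exp[G(Z_{\tau+1})] - \Exp[G(Z_\tau)] + \Exp[\gamma(Z_\tau)] - o(1) \; .
$$
When we average over $\tau = 0, 1, \dots, J-1$, the terms with $G$ telescope, and we get
$$
\Leak_\phi(M) \ge \frac{1}{J} \sum_{\tau=0}^{J-1} \Exp[\gamma(Z_\tau)] - \frac{\zeta}{2} - o(1) \; .
$$
Let $X = X^\tau$ for an independent uniform $\tau \in \{0,1,\dots,J-1\}$.
By~\eqref{equation:gamma}, the stated bound on $\Leak_\phi(M)$ holds for large $d$.

Finally, $b_n^\tau \le b_n^0 = (\bar h + o(1)) n \le (1 - \zeta + o(1)) \ln d$, and so
\[
\Pr \left[ \max_{1 \le i \le d} X_i < n \right] \le \left( 1 - e^{-b_n^0} \right)^d \le \exp \left( - d^{\, \zeta - o(1)} \right) \to 0 \; . \qedhere
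\]
\end{proof}

We now choose the slope so that its cost is linear in the score.

\begin{theorem}[Lower Bound on Privacy Loss]
\label{theorem:lower}
Fix $H > 0$. Let $M^{(d)}$ be mechanisms on $d$ items, for infinitely many $d$, such
that $\Err(M^{(d)}) \le (1 + o(1)) \frac{\ln d}{H}$. Then, for every $\phi$,
$$
\liminf_{d \to \infty} \ \Leak_\phi(M^{(d)}) \ge \bar c_\phi(H) \; .
$$
\end{theorem}
\begin{proof}
We drop the subscript $\phi$. If $c(H) = 0$, there is nothing to prove, so assume
$c(H) > 0$. Fix $\zeta \in (0,1)$. The function
$$
F(\eta) = \frac{c(\eta) + \zeta \eta}{c(H) + \zeta H}
$$
is a continuous increasing bijection from $[0,H]$ to $[0,1]$. We apply
Lemma~\ref{lemma:slope} with $h(z) = F^{-1}(\max\{z, \zeta\})$. For $z \ge \zeta$, we
have $c(h(z)) \ge z \, c(H) - \zeta H$. Hence, for all $z \in [0,1]$,
$$
c(h(z)) \, \one\{z \ge \zeta\} \ge z \, c(H) - \zeta (H + c(H)) \; .
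$$
Since $Z \ge \min\{\max_i X_i / n, 1\} - (\max_i X_i - X_I)/n$, we have
$$
\Exp[Z] \ge 1 - \zeta - \frac{\Err(M^{(d)})}{n} \ge 1 - \zeta - \frac{\bar h}{(1 - \zeta) H} - o(1) \; .
$$
Lemma~\ref{lemma:slope} therefore gives
\begin{equation}
\label{equation:before-limit}
\liminf_{d \to \infty} \ \Leak(M^{(d)}) \ge c(H) \left( 1 - \zeta - \frac{\bar h}{(1 - \zeta) H} \right) - \zeta (H + c(H) + 1) \; .
\end{equation}
It remains to bound $\bar h$. We have
$$
\bar h \le \zeta H + \int_0^1 F^{-1}(z) \, dz = \zeta H + H - \int_0^H F(\eta) \, d\eta \; ,
$$
and the right side tends to $H (1 - \bar c(H)/c(H))$ as $\zeta \to 0$. Letting
$\zeta \to 0$ in~\eqref{equation:before-limit} proves the theorem.
\end{proof}

\begin{corollary}[Minimax Error of Private Selection]
\label{corollary:minimax}
Fix a privacy requirement, and let $H^*$ be the supremum of all $H$ such that
$\bar c_\phi(H) \le b_\phi$ for each of its constraints. If $0 < H^* < \infty$, then
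$$
(1 - o(1)) \frac{\ln d}{H^*} \le \inf_M \Err(M) \le \frac{\ln d}{H^*} \; ,
$$
where the infimum is over the mechanisms that meet the requirement.
\end{corollary}
\begin{proof}
Each $\bar c_\phi$ is continuous, so $M_{H^*}$ meets the requirement by
Theorem~\ref{theorem:upper}. Suppose that the lower bound fails. Then, for some
$H > H^*$ and infinitely many $d$, there are mechanisms that meet the requirement and
have error at most $\frac{\ln d}{H}$. Theorem~\ref{theorem:lower} gives
$\bar c_\phi(H) \le b_\phi$ for each constraint, which contradicts $H > H^*$.
\end{proof}

For $(\varepsilon,\delta)$-privacy, the corollary is~\eqref{equation:approximate}. The
error of the best fixed temperature is given by the same formula with $c_\phi$ in
place of $\bar c_\phi$ (see Appendix~\ref{section:fixed}). Since
$\bar c_\phi(H) < c_\phi(H)$ whenever $c_\phi(H) > 0$, a fixed temperature is
asymptotically suboptimal under any single constraint with $b_\phi > 0$ and
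$H^* < \infty$. By compactness, this extends to Gaussian and concentrated privacy,
where only the constraints with $\varepsilon \le H$ or with $1 \le \alpha \le H/\rho$ can
be violated by $M_H$. Two examples show the size of the gap.
\begin{itemize}
\item For total variation, that is $\varepsilon = 0$, we have $c_\phi(\eta) = \tanh\frac{\eta}{4}$ and $\bar c_\phi(H) = \frac{4}{H} \ln \cosh \frac{H}{4}$. As $\delta \to 0$, the ratio of the leading constants tends to $2$.
\item For R\'enyi privacy of a fixed order $\alpha$, we have $c_\phi(\eta) \sim \alpha(\alpha-1)\eta^2/8$ as $\eta \to 0$. As $\kappa \to 0$, we get $H^* \sim \sqrt{24\kappa/\alpha}$, and the ratio tends to $\sqrt{3}$.
\end{itemize}

The error of $M_H$ has a heavy tail, because $\eta$ can be close to zero.
Lemma~\ref{lemma:slope} also determines the cost of a tail bound.

\begin{corollary}[Tail Guarantees]
Fix $H > 0$ and $\beta \in (0,1)$. Suppose that, on every input, $M^{(d)}$ selects an
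item within $\frac{\ln d}{H}$ of the maximum with probability at least $1 - \beta$. Then,
$$
\liminf_{d \to \infty} \ \Leak_\phi(M^{(d)}) \ge (1 - \beta) \, c_\phi(H) \; ,
$$
and some sequence of such mechanisms attains equality for all $\phi$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lemma:slope} with the constant function $h = (1 - \zeta)^3 H$. For
large $d$, we have $(1 - \zeta) n \ge \frac{\ln d}{H}$, and so
$\Pr[Z \ge \zeta] \ge 1 - \beta - \zeta$. Letting $\zeta \to 0$ gives the bound. For
equality, let $\eta = H (1 + 1/\sqrt{\ln d})$. By the union bound, $P_\eta$ fails with
probability at most $\beta_d = e^{-\sqrt{\ln d}}$. For large $d$, output a uniform item
with probability $\beta - \beta_d$, and run $P_\eta$ otherwise.
\end{proof}

\section{Top-$k$ Selection}
\label{section:top-k}

A top-$k$ mechanism outputs a set $S$ of $k$ items. Its error is
$$
\Err(M) = \sup_x \ \Exp_{S \sim M(x)} \left[ \max_{|T| = k} \sum_{i \in T} x_i - \sum_{i \in S} x_i \right] \; .
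$$
The standard method runs $P_\eta$ for $k$ rounds and removes the selected item each
time~\citep{DurfeeR19}. One round is $\frac{\eta^2}{8}$-zCDP~\citep{CesarR21}, and the
parameters add up under adaptive composition~\citep{BunS16}, so the method takes
$\eta = \sqrt{8\rho/k}$.

We use a random $\eta$ in every round, and adjust its range so that the budget is
never exceeded. Let $W_k = 8\rho$. For $r = k, k-1, \dots, 1$, draw $U_r$ uniformly
from $[0,1]$, set
$$
H_r = \sqrt{\frac{3 W_r}{r+2}} \; , \qquad \eta_r = U_r H_r \; , \qquad W_{r-1} = W_r - \eta_r^2 \; ,
$$
and select one of the remaining items with $P_{\eta_r}$.

\begin{theorem}[Upper Bound for Top-$k$ Selection]
\label{theorem:top-k-upper}
For any $1 \le k \le d$ and $\rho > 0$, this mechanism is $\rho$-zCDP and its error is at most
$$
\sqrt{\frac{k+2}{24 \rho}} \left( \ln \binom{d}{k} + (1 + \ln k) \ln d \right) \; .
$$
\end{theorem}
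\begin{proof}
Since $H_r^2 \le W_r$, we always have $\sum_r \eta_r^2 \le 8\rho$. Thus the mechanism is
$\rho$-zCDP conditionally on $\eta_1, \dots, \eta_k$. These do not depend on $x$, so it is
$\rho$-zCDP by joint convexity.

At the start of round $r$, there are $d - k + r$ items left. Let $T_r$ be the sum of the
$r$ largest remaining scores, let $t_r$ be the $r$-th largest, and let $I_r$ be the item
selected. Then $T_r - x_{I_r} - T_{r-1} = (t_r - x_{I_r})_+$, with $T_0 = 0$, and these
terms add up to the error. Given the earlier rounds, $\eta_r$ is uniform on $[0,H_r]$.
By Lemma~\ref{lemma:integral}, the expected error is at most
\begin{equation}
\label{equation:rounds}
\sum_{r=1}^k \Exp \left[ \frac{1}{H_r} \right] \ln \frac{d - k + r}{r} \; .
\end{equation}
For $r \ge 2$, we have $H_{r-1}^2 = (1 + \xi) H_r^2$, where
$\xi = \frac{1 - 3U_r^2}{r+1} \ge -\frac{2}{3}$ is independent of $H_r$, has mean zero,
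and satisfies $\Exp[\xi^2] \le (r+1)^{-2}$. For $\xi \ge -\frac{2}{3}$, we have
$(1 + \xi)^{-1/2} \le 1 - \frac{\xi}{2} + \xi^2$. Indeed, the remainder of the linear
approximation divided by $\xi^2$ is decreasing, and it is less than $1$ at
$\xi = -\frac{2}{3}$. Therefore,
$$
\Exp \left[ \frac{1}{H_r} \right]
\le \frac{1}{H_k} \prod_{j=r+1}^k \left( 1 + \frac{1}{(j+1)^2} \right)
\le \frac{1}{H_k} \prod_{j=r+1}^\infty \frac{(j+1)^2}{j(j+2)}
\le \left( 1 + \frac{1}{r} \right) \sqrt{\frac{k+2}{24\rho}} \; .
$$
We substitute this into~\eqref{equation:rounds}, and use
$\prod_{r=1}^k \frac{d-k+r}{r} = \binom{d}{k}$ and $\sum_{r=1}^k \frac{1}{r} \le 1 + \ln k$.
\end{proof}

The lower bound needs a version of Lemma~\ref{lemma:slope} that stays accurate when the
slopes tend to zero. For the Kullback-Leibler divergence, there is one with no error term.

\begin{lemma}[Cost of a Slope for $k$ Items]
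\label{lemma:kl}
Let $f$ be a positive probability mass function on $\Z$, let
$h_j = \ln \frac{f(j)}{f(j+1)}$, and let
$$
g(j) = \frac{1}{2} \ln \cosh \frac{h_j}{2} + \frac{1}{2} \ln \cosh \frac{h_{j-1}}{2} - \frac{h_j - h_{j-1}}{4} \; .
$$
Let $Y_1, Y_2, \dots, Y_d$ be i.i.d. with distribution $f$. If $M$ is $\rho$-zCDP and $S \sim M(Y)$, then
$\Exp \left[ \sum_{i \in S} g(Y_i) \right] \le \rho$.
\end{lemma}
\begin{proof}
Let $V$ be uniform on $\{0,1\}^d$ and independent of $Y$, and let $X = Y - V$. Let
$\mathcal{P}$ be the distribution of $(Y,V,S)$ when $S \sim M(Y)$, and let $\mathcal{Q}$
be its distribution when $S \sim M(X)$. Since $X$ and $Y$ are neighbors,
$\KL(\mathcal{P} \| \mathcal{Q}) \le \rho$. Define
$$
R_i = \frac{f(X_i) + f(X_i + 1)}{2 f(X_i + V_i)} \ge \frac{1}{2} \; .
$$
Given $X$, the bits $V_i$ are independent, and $\Pr[V_i = v \mid X]$ is proportional to
$f(X_i + v)$. So $\Exp[R_i \mid X] = 1$. Under $\mathcal{Q}$, the set $S$ is independent of
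$V$ given $X$, and thus $\Exp_{\mathcal{Q}} \prod_{i \in S} R_i = 1$. The
Donsker-Varadhan inequality gives
$\Exp_{\mathcal{P}} \sum_{i \in S} \ln R_i \le \rho$.

Under $\mathcal{P}$, the vector $V$ is independent of $(Y,S)$. If $Y_i = j$, then $R_i$
equals $\frac{1 + e^{-h_j}}{2}$ or $\frac{1 + e^{h_{j-1}}}{2}$, each with probability
$\frac{1}{2}$. Since $\ln \frac{1 + e^u}{2} = \frac{u}{2} + \ln \cosh \frac{u}{2}$, we get
$\Exp_{\mathcal{P}}[\ln R_i \mid Y, S] = g(Y_i)$.
\end{proof}

\begin{theorem}[Lower Bound for Top-$k$ Selection]
\label{theorem:top-k-lower}
There is a universal constant $C$ such that, for any $1 \le k < d$ and $\rho > 0$, every
$\rho$-zCDP top-$k$ mechanism $M$ satisfies
$$
\Err(M) \ge \left( 1 - \frac{C}{\ln^{2/3}(d/k)} - \frac{C \rho}{k} \right) \frac{k^{3/2} \ln(d/k)}{\sqrt{24 \rho}} \; .
$$
\end{theorem}
\begin{proof}
Let $\ell = \ln(d/k)$ and $H = \sqrt{24\rho/k}$. We can assume that $\ell \ge 24$ and
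$H \le 1$, since otherwise the bound is trivial for large $C$. Define
$$
\Lambda = \ell - \ln \ell \; , \qquad z_0 = \left( \frac{3\Lambda}{2} \right)^{2/3} \; , \qquad s = \frac{H}{\sqrt{z_0}} \le 1 \; , \qquad n = \frac{z_0 - 2}{s} \; .
$$
Let $w(z) = \sign(z) \min\{|z|, \sqrt{|z|}\}$. This function is odd, increasing and
$1$-Lipschitz, and $w(z)^2 \ge z - \frac{1}{4}$. We apply Lemma~\ref{lemma:kl} to the
distribution $f$ with slopes $h_j = s \, w(sj)$.

We first lower bound the tail of $f$. The largest value of $f$ is $f(0) = f(1)$, and
$f(-j) = f(j+1)$. Since $h_j \ge s$ for $j \ge 1/s$,
$$
1 = 2 \sum_{j \ge 1} f(j) \le 2 f(0) \left( \frac{1}{s} + \frac{1}{1 - e^{-s}} \right) \le \frac{6 f(0)}{s} \; .
$$
For $0 \le j \le z_0/s$, we have
$\sum_{l=0}^{j-1} h_l \le \int_0^{z_0} \sqrt{z} \, dz = \Lambda$, and so
$f(j) \ge s e^{-\Lambda}/6$. The interval $[n, z_0/s]$ contains at least $1/s$ integers.
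Hence $\Pr[Y_i \ge n] \ge e^{-\Lambda}/6 = k\ell/(6d)$. The number of items with
$Y_i \ge n$ is therefore binomial with mean at least $k\ell/6 \ge 2k$. By Chebyshev's
inequality, it is at least $k$ with probability at least $1 - 24/\ell$.

Next, we upper bound the selected scores. Write $[y] = \min\{\max\{y,0\}, n\}$ and
$\theta = 1 - \frac{H^2}{24} = 1 - \frac{\rho}{k}$. We claim that
\begin{equation}
\label{equation:g-linear}
g(j) \ge \frac{\theta s^3}{8} [j] - \frac{s^2}{2} \qquad \text{for all $j \in \Z$} \; .
\end{equation}
We have $h_j - h_{j-1} \le s^2$, which proves the claim for $j \le 0$. For $j \ge 1$, both
$h_j$ and $h_{j-1}$ are at least $u = s \, w(s \min\{j-1, n\}) \in [0,H]$. Using
$\ln \cosh y \ge \frac{y^2}{2} - \frac{y^4}{12}$, we get
$$
\ln \cosh \frac{u}{2} \ge \frac{\theta u^2}{8} \ge \frac{\theta s^2}{8} \left( s[j] - s - \frac{1}{4} \right) \ge \frac{\theta s^3}{8} [j] - \frac{s^2}{4} \; ,
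$$
and~\eqref{equation:g-linear} follows. Since $8\rho = k s^2 z_0 / 3$,
Lemma~\ref{lemma:kl} and~\eqref{equation:g-linear} give
$$
\Exp \left[ \sum_{i \in S} [Y_i] \right] \le \frac{8\rho + 4ks^2}{\theta s^3} = \frac{k}{\theta s} \left( \frac{z_0}{3} + 4 \right) \; .
$$

For each $r$, the $r$-th largest score is at least the $r$-th largest score in $S$. The map
$y \mapsto [y]$ is non-decreasing and $1$-Lipschitz, so applying it to the scores can only
reduce the error of $S$. Combining the two bounds,
\begin{align*}
\Err(M)
& \ge k n \left( 1 - \frac{24}{\ell} \right) - \frac{k}{\theta s} \left( \frac{z_0}{3} + 4 \right) \\
& = \frac{k z_0}{s} \left[ \left( 1 - \frac{2}{z_0} \right) \left( 1 - \frac{24}{\ell} \right) - \frac{1}{\theta} \left( \frac{1}{3} + \frac{4}{z_0} \right) \right] \\
& \ge \frac{3 k \Lambda}{2H} \left[ \frac{2}{3} - O \left( \ell^{-2/3} + \frac{\rho}{k} \right) \right] \; .
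\end{align*}
The theorem follows, since $\Lambda = \ell \, (1 - O(\ell^{-2/3}))$ and $k/H = k^{3/2}/\sqrt{24\rho}$.
\end{proof}

Since $\ln \binom{d}{k} \le k \ln(d/k) + k$, Theorems~\ref{theorem:top-k-upper}
and~\ref{theorem:top-k-lower} together imply~\eqref{equation:top-k}.

\appendix

\section{Fixed Temperature}
\label{section:fixed}

We verify the standard facts about $P_\eta$ that we used. For a fixed $x$, the expected
error of $P_\eta$ is non-increasing in $\eta$, since its derivative is minus the variance
of $x_I$. Lemma~\ref{lemma:integral} then gives $\eta \Err(P_\eta) \le \ln d$. If one item
leads all the others by $(\ln d - \ln \ln d)/\eta$, it is selected with probability
$O(1/\ln d)$. This proves~\eqref{equation:fixed-error}.

For $d \ge 2$, we have $\Leak_\phi(P_\eta) = c_\phi(\eta)$. Indeed, for any $a \in (0,\eta)$,
we can choose $x$ with $P_\eta(x)_1 = q(\eta,a)$. Adding one to $x_1$ produces the
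likelihood ratios $e^{\eta - a}$ and $e^{-a}$.

Finally, let $P$ and $Q$ be the outputs of $P_\eta$ on neighbors, and let
$K(\alpha) = \ln \sum_i P_i^\alpha Q_i^{1-\alpha}$. The second derivative of $K$ is the
variance of a variable with range at most $\eta$, so it is at most $\eta^2/4$. Thus
$K(\alpha) - \alpha(\alpha - 1)\eta^2/8$ is concave. It vanishes at $0$ and at $1$, so it is
non-positive for $\alpha > 1$. This shows that $P_\eta$ is $\frac{\eta^2}{8}$-zCDP.

\section{Other Neighbor Relations}
\label{section:neighbors}

The lower bounds of Sections~\ref{section:private} and~\ref{section:top-k} use only inputs
in $\Z^d$, and only neighbors that differ by a vector in $\{0,1\}^d$. Suppose that $M$ is
defined only on counts $x \in \N^d$. For $x \in \Z^d$ and large $N$, let
$$
M^{[N]}(x) = \frac{1}{N} \sum_{u=N+1}^{2N} M(x + u \one) \; ,
$$
where $\one$ is the all-ones vector. By a diagonal argument, a subsequence converges at
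every $x \in \Z^d$ to a mechanism $\widetilde M$, and
$\widetilde M(x + \one) = \widetilde M(x)$. The error of $\widetilde M$ is at most that of
$M$. By joint convexity and lower semicontinuity, so is each $\Leak_\phi$. Hence the lower
bounds hold for counts.

Now suppose that $M$ meets a privacy requirement for all pairs with
$\|x - x'\|_\infty \le 1$, and consider the mechanism $x \mapsto \widetilde M(2x)$. Its error
is at most $\Err(M)/2$. For $v \in \{0,1\}^d$, we have
$\widetilde M(2x + 2v) = \widetilde M(2x + 2v - \one)$ and $\|2v - \one\|_\infty = 1$, so it
meets the requirement for the pairs used in our proofs. Therefore, the lower bounds on the
error double. Conversely, our mechanisms are unchanged when a constant is added to all
scores. Running them on $x/2$ gives the same privacy for this relation, with twice the error.

\end{document}
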